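\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\ms}[1]{\{\!\{#1\}\!\}}
\newcommand{\R}{\mathbb{R}}

\title{The Longest Vector: A Simple Proof that edGNN\\ Matches the Weisfeiler--Lehman Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A graph neural network (GNN) with sum aggregation can be as discriminative as the Weisfeiler--Lehman algorithm. We give a short proof of this fact for edGNN, the model of Jaume et al.\ for directed graphs with node and edge labels. The proof rests on one observation: once their common elements are canceled, two different multisets of equally many vectors are told apart by a neuron aimed at the longest vector that remains. A single formula gives all the weights, and the same argument covers the ReLU, sign, logistic and hyperbolic tangent activations.
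\end{abstract}

\section{Introduction}

Message passing networks \citep{Scarselli2009,Gilmer2017} compute a vector for each vertex of a graph by repeatedly combining its current vector with those of its neighbors. The Weisfeiler--Lehman (WL) algorithm \citep{Weisfeiler1968} does the same with colors and an injective hash function. \citet{Xu2019} and \citet{Morris2019} showed that suitable networks distinguish exactly what this algorithm distinguishes. The former use multilayer perceptrons and universal approximation, whereas the latter need only a linear map and an activation in each layer. \citet{Jaume2019} carried the result over to their model for directed labeled graphs, edGNN, by a reduction to the proof of Morris et al.

That proof keeps the distinct node representations linearly independent by constructing a nonsingular matrix at each iteration. The construction was refined by \citet{Geerts2021} and adapted to relational graphs by \citet{Barcelo2022}. A second approach, due to \citet{Amir2023} and considerably simplified by \citet{Bravo2024}, uses generic real weights. It requires an analytic activation, which excludes both ReLU and sign.

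In this paper, we prove the theorem of Jaume et al.\ directly. We place one neuron at each vector that a layer receives as input, and one at the origin. To verify that this works, we only have to pick a longest vector from a finite multiset. For finite graphs, the argument needs no change of basis, no coding of vectors by scalars, no proof of linear independence and no generic choice of weights.

\section{Theoretical framework}

\subsection{Notation and setup}

Let $G=(V,E)$ be a directed graph whose vertex labels $l_V(v)$ and edge labels $l_E(u,v)$ come from countable sets. We write $\mathcal N(v)$ for the set of vertices joined to $v$ in either direction, and we assume that each $\mathcal N(v)$ is finite. Double braces denote multisets, whose sizes and sums are taken with multiplicity. For a function $h$ on $V$ and a finite set $A\subseteq V$, we put $h[A]:=\ms{h(v):v\in A}$. Norms and inner products are Euclidean.

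\subsubsection{The Weisfeiler--Lehman algorithm}

Let $I(v)$ and $O(v)$ be the multisets of labels on the edges entering and leaving $v$. The WL algorithm of \citet{Jaume2019} starts from $c^{(0)}=l_V$ and computes
\begin{equation}\label{eq:wl}
c^{(t)}(v)=g\Big(c^{(t-1)}(v),\;c^{(t-1)}[\mathcal N(v)],\;I(v),\;O(v)\Big),
\end{equation}
where $g$ is injective.

\subsection{Graph neural networks}

Every edge carries a fixed row vector, its embedding. Let $s^I(v)$ and $s^O(v)$ be the sums of the embeddings of the edges entering and leaving $v$. The definition of edGNN requires that, for all $u,v\in V$,
\begin{equation}\label{eq:edges}
s^I(u)=s^I(v)\Leftrightarrow I(u)=I(v),\qquad
s^O(u)=s^O(v)\Leftrightarrow O(u)=O(v).
\end{equation}
One-hot embeddings are an example, but we use nothing beyond Eq.~(\ref{eq:edges}). The node representations are the row vectors
\begin{equation}\label{eq:gnn}
\begin{split}
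f^{(t)}(v)=\sigma\Big(&f^{(t-1)}(v)W_1^{(t)}+\sum_{u\in\mathcal N(v)}f^{(t-1)}(u)W_2^{(t)}\\
&+s^I(v)W_3^{(t)}+s^O(v)W_4^{(t)}\Big),
\end{split}
\end{equation}
where $\sigma:\R\to\R$ acts on each coordinate. There is no bias term.

Jaume et al.\ leave $\sigma$ unspecified in their theorem. The proof they invoke treats sign and ReLU, and their experiments use ReLU. We assume throughout only that
\begin{equation}\label{eq:sigma}
L:=\lim_{z\to-\infty}\sigma(z)\ \text{ exists in }\R,\qquad \sigma(1)\notin\{0,L\}.
\end{equation}
This holds for ReLU, sign, the logistic function, tanh, softplus, ELU and GELU, among others.

\subsubsection{Expressive power on directed labeled graphs}

The following property will pass from each layer to the next.

\begin{definition}\label{def:enc}
A map $f:V\to\R^{1\times d}$ \emph{encodes} a coloring $c$ of $V$ if
\begin{itemize}
\item[(a)] for all finite $A,B\subseteq V$, we have $\sum_{v\in A}f(v)=\sum_{v\in B}f(v)\Leftrightarrow c[A]=c[B]$;
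\item[(b)] some column vector $p$ satisfies $f(v)p=1$ for all $v\in V$.
\end{itemize}
\end{definition}

The one-hot initialization used by Jaume et al.\ encodes $l_V$: its sums count the labels, and $p$ can be the all-ones vector. More generally, so does any assignment of linearly independent vectors to the labels, which is the hypothesis of \citet{Morris2019}. If there are infinitely many labels, we can send the $i$-th one to $(1,\pi^i)$, since $\pi$ is transcendental.

\begin{theorem}[Theorem 2.2 in \citet{Jaume2019}]\label{thm:main}
Let $G$ be a finite directed labeled graph, and let $f^{(0)}$ encode $l_V$. Then there are weights $(W_1^{(t)},W_2^{(t)},W_3^{(t)},W_4^{(t)})_{t\ge1}$ such that
\begin{equation}\label{eq:equiv}
c^{(t)}(u)=c^{(t)}(v)\Leftrightarrow f^{(t)}(u)=f^{(t)}(v)\qquad\forall u,v\in V,\ \forall t\ge0.
\end{equation}
\end{theorem}

The complete proof is in Section~\ref{sec:proof}. If $x$ is the concatenation of the four inputs of Eq.~(\ref{eq:gnn}), the neurons it uses are
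\begin{equation}\label{eq:neuron}
\varphi_y(x):=\sigma\big(1+\lambda\langle x-y,\,y\rangle\big),
\end{equation}
where $\lambda$ is large and $y$ ranges over the origin and the inputs that occur in $G$. Layer $t$ thus has one more neuron than $c^{(t)}$ has colors.

The original statement asks only for finite vertex degree. It can therefore be read as including infinite graphs, although the proof of Morris et al.\ concerns finite ones. We cover this reading as well.

\begin{theorem}\label{thm:infinite}
Theorem~\ref{thm:main} also holds for an infinite graph with finite vertex degrees in each of the following cases:
\begin{itemize}
\item[(i)] the degrees are bounded and only finitely many labels occur;
\item[(ii)] $\sigma$ is real analytic, e.g., the logistic function or tanh.
\end{itemize}
\end{theorem}

Case (ii) places no further condition on the graph. Section~\ref{sec:limits} shows that such a statement is false for ReLU and sign, and that the hypothesis on $f^{(0)}$ cannot simply be dropped.

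\subsubsection{Graph classification}

Our proof shows that every $f^{(t)}$ encodes $c^{(t)}$. Apply it to the disjoint union of finitely many finite graphs with one-hot labels, and let $A$ and $B$ be the vertex sets of two of them. By property (a), their sum readouts at layer $t$ agree exactly when their multisets of WL colors at iteration $t$ agree. One network thus matches the WL test on any given finite dataset.

\section{Discussion}

The closest earlier proofs are those of \citet{Morris2019} and \citet{Geerts2021}. Their scheme changes basis to turn neighborhood sums into color counts, compresses these into distinct scalars by a positional code, sorts the scalars, and fits thresholds between them so that the activation matrix is nonsingular. It uses a bias, and it treats sign and ReLU separately. Eq.~(\ref{eq:neuron}) replaces this whole sequence of constructions. Since it applies to arbitrary real vectors, the edge terms need no treatment of their own, and the reduction to undirected graphs disappears as well.

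The proof of \citet{Bravo2024} maintains linear independence over $\mathbb Q$. It packs a vertex and its neighborhood into one scalar, compares high-order Taylor coefficients to show that certain analytic functions are nonzero, and chooses a weight that avoids all their zeros. Theorem~\ref{thm:main} needs none of these steps. Their method, on the other hand, achieves width one for every nonpolynomial analytic activation, which we do not claim. We borrow the idea of avoiding zeros from them and from \citet{Amir2023}, solely for Theorem~\ref{thm:infinite}(ii).

Several other ingredients are known. Injectivity of sums on multisets is the criterion of \citet{Xu2019}. \citet{Amir2023} deduce from universal approximation that one neuron can separate two given multisets, and they also construct injective ReLU sums over finite alphabets. Saturating an activation by scaling its argument is a device used by \citet{Cybenko1989}, and the stacking of weight matrices appears in \citet{Jaume2019}. It is standard that a constant neuron can replace a bias, and that a longest vector of a finite set can be cut off by a hyperplane. Our contribution is to observe that this last fact, in the form of Eq.~(\ref{eq:neuron}), is enough to carry the whole induction.

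\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\begin{lemma}\label{lem}
Let $P\ne Q$ be finite multisets in $\R^{1\times m}$. There is a $y\in P\cup Q\cup\{0\}$ such that $\sum_{x\in P}\varphi_y(x)\ne\sum_{x\in Q}\varphi_y(x)$ for all sufficiently large $\lambda$.
\end{lemma}

\begin{proof}
If $|P|\ne|Q|$, take $y=0$, as $\varphi_0$ is the constant $\sigma(1)\ne0$. Otherwise, cancel common elements until $P$ and $Q$ are disjoint. Let $y$ be a longest remaining vector, occurring $k\ge1$ times in $P$, say. Every remaining $x\ne y$ satisfies
\[
2\langle x-y,y\rangle=\|x\|^2-\|y\|^2-\|x-y\|^2<0,
\]
so $\varphi_y(x)\to L$ as $\lambda\to\infty$, whereas $\varphi_y(y)=\sigma(1)$. The two sums have equally many terms, so their difference tends to $k(\sigma(1)-L)\ne0$.
\end{proof}

We now choose the weights inductively so that $f^{(t)}$ encodes $c^{(t)}$. This holds for $t=0$ by hypothesis, and Eq.~(\ref{eq:equiv}) is property (a) for singletons.

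Suppose that $f^{(t-1)}$ encodes $c^{(t-1)}$. Eq.~(\ref{eq:gnn}) reads $f^{(t)}(v)=\sigma(x(v)W)$, where $W$ consists of the four weight matrices stacked vertically and
\[
x(v):=\Big(f^{(t-1)}(v),\ \sum_{u\in\mathcal N(v)}f^{(t-1)}(u),\ s^I(v),\ s^O(v)\Big)\in\R^{1\times m}.
\]
By (a) and Eq.~(\ref{eq:edges}), two vertices agree in a block of $x$ exactly when they agree in the corresponding argument of $g$ in Eq.~(\ref{eq:wl}). Hence
\begin{equation}\label{eq:x}
x(u)=x(v)\Leftrightarrow c^{(t)}(u)=c^{(t)}(v).
\end{equation}

Padding the vector $p$ of (b) with zeros gives a column $q$ with $x(v)q=1$ for all $v$. Let $W$ have the columns
\begin{equation}\label{eq:weights}
w_y:=\lambda y^{\top}+\big(1-\lambda\|y\|^2\big)q,\qquad y\in\{x(v):v\in V\}\cup\{0\}.
\end{equation}
Coordinate $y$ of $f^{(t)}(v)$ is then $\sigma(x(v)w_y)=\varphi_y(x(v))$. The coordinate $y=0$ is a nonzero constant, so $f^{(t)}$ satisfies (b).

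For (a), let $A,B\subseteq V$. If $c^{(t)}[A]=c^{(t)}[B]$, then $x[A]=x[B]$ by Eq.~(\ref{eq:x}), and the sums of $f^{(t)}$ over $A$ and $B$ agree. Otherwise $x[A]\ne x[B]$, and by Lemma~\ref{lem} the sums differ in some coordinate for all sufficiently large $\lambda$. There are finitely many pairs $A,B$, so one $\lambda$ serves them all. \qed

\subsection{Details and more results}

Nothing in this section is needed for Theorem~\ref{thm:main}.

\subsubsection{Explicit weights}

For ReLU or sign with one-hot vertex and edge labels, one can take $\lambda=2$ in every layer. Indeed, let $p$ be the all-ones vector at $t=0$ and the unit vector of the constant coordinate afterwards. All weights and representations are then integral. In Lemma~\ref{lem}, a negative $\langle x-y,y\rangle$ is therefore at most $-1$, and $\varphi_y(x)$ already equals $L$.

\subsubsection{Proof of Theorem~\ref{thm:infinite}}

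(i) Let $D\ge1$ bound the degrees. Repeat the proof above, requiring (a) only for $|A|,|B|\le D$, which includes singletons and neighborhoods. By induction on Eq.~(\ref{eq:wl}), each $c^{(t)}$ takes finitely many values, and by Eq.~(\ref{eq:x}) so does $x$. Thus $W$ has finitely many columns, and only finitely many pairs $x[A],x[B]$ constrain $\lambda$.

(ii) Only the choice of $W$ changes. Since the labels are countable and the degrees finite, each $c^{(t)}$, and hence $x$, takes countably many values. For each of the countably many pairs $P\ne Q$ of finite multisets of values of $x$, the function
\[
w\mapsto\sum_{z\in P}\sigma(zw)-\sum_{z\in Q}\sigma(zw)
\]
is analytic on $\R^m$. By Lemma~\ref{lem}, it is nonzero at some vector of the form~(\ref{eq:weights}). The zeros of a real analytic function on $\R^m$ that is not identically zero form a set of Lebesgue measure zero \citep{Mityagin2020}. Some $w$ is therefore a zero of none of these functions. Let $W$ have the two columns $w$ and $q$. The first gives (a), by Eq.~(\ref{eq:x}), and the second gives (b). \qed

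\subsubsection{Role of the hypotheses}\label{sec:limits}

Both examples have a single edge label, embedded as the scalar $1$.

\paragraph{Initialization.} It is not enough for $f^{(0)}$ to give distinct labels distinct values. Represent three labels by the scalars $1,2,3$. Take two equally labeled vertices with no incoming edges and two outgoing edges each, leading to the labels $1,3$ and $2,2$, respectively. They differ under $c^{(1)}$ but have the same input $x$, so they agree under $f^{(1)}$ for all weights.

\paragraph{Unbounded degrees.} For ReLU and sign, Eq.~(\ref{eq:equiv}) can fail on an infinite graph with finite degrees. This obstruction is known \citep{Amir2023,Khalife2023}, and we include a short instance. Let $T_{i,j}$ be the tree whose root has two children, which in turn have $i$ and $j$ leaves as children, with all edges directed away from the root. Let $G$ be the disjoint union of all $T_{i,j}$ with $i,j\ge1$, with a single vertex label, and fix any weights. A child of a root with $i$ leaves has representation $h_i=\sigma(a+ib)$ at $t=1$, for fixed vectors $a$ and $b$. Each coordinate of $h_i$ is eventually an affine function of $i$, so $h_{i-1}+h_{i+1}=2h_i$ for large $i$. The roots of $T_{i-1,i+1}$ and $T_{i,i}$ then agree under $f^{(2)}$, although they differ under $c^{(2)}$.

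\end{document}
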